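# Losing degrees of freedom to true knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowledge is often passed to a learning device by adding examples to its training set. We determine how much accuracy this can cost when every added example is correct. Let a teacher inspect $m$ random examples and mix at most $t$ correctly labelled ones into them. For classes of Vapnik–Chervonenkis dimension $d\ge3$, the optimal worst-case error at confidence $1-\delta$ is of order
$$\frac{d+\min\{dt,\ \sqrt{dtL},\ dL\}+\ln(1/\delta)}{m},\qquad L=\ln\frac{em}{d}.$$
This answers a question of Larsen, Pabbaraju and Shetty for every value of $t$. In particular, $dL$ correct examples suffice to bring every learner down to the rate of the worst consistent one. When the sample distribution is known the overhead disappears: a proper learner keeps the optimal rate under any amount of true knowledge. Finally, we show that a test drawn from the enlarged sample cannot certify a better accuracy.

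*Keywords:* Computational learning; Degrees of freedom; Hints; Monotone adversaries; Sample complexity

## 1. Introduction

A thousand cases, drawn at random from a population, have been labelled in order to train a classifier. An expert reads the file, notices some situations that it does not cover, and adds twenty cases of her own. She labels them correctly and does not mark them. Can the best guarantee obtainable from the 1020 cases be worse than the best one obtainable from the original thousand?

Apolloni and Malchiodi [3] discuss such questions in terms of degrees of freedom. A number $\nu$ of sample points is spent on confining the symmetric difference between concept and hypothesis, and the error is of order $\nu/m$. They argue that formal knowledge, such as the hints of [1], generally lowers $\nu$, and that knowing the sample distribution does the same. They also describe an instance in which knowledge is an overhead. Here we ask how large the overhead of true knowledge can be for the best possible learner. We borrow their language, saying that a learner spends $\nu$ degrees of freedom when its error is $O((\nu+\ln(1/\delta))/m)$, but we do not use their bounds.

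Without the expert, the best learner spends $d$ degrees of freedom [8, 9], and any consistent learner spends at most $dL$ [5]. Our expert is the *monotone adversary* of Larsen, Pabbaraju and Shetty [14]. They observe that the bound $dL$ survives her intervention, and they show that the known optimal learners lose their optimality. They ask for the optimal error, singling out $t=O(1)$ and $t=\Theta(d)$, and they ask whether finite Littlestone dimension removes the logarithm. Voting over small subsamples gives the bound $d(t+1)$, even against an adversary who knows the test point [10]. A preprint of Mehrotra [16], which we cite from memory, shows that the logarithm is necessary when $t$ is unrestricted, also for Littlestone classes. We claim no novelty for that endpoint. Our subject is the whole dependence on $t$.

The reason why few correct examples can do harm is visible in a small picture. Let the population consist of order $m/\ln m$ equally likely negative sites, so that the sample misses one of them. The missed site lies on a line whose other points are all positive, and the expert adds $t$ of those points. The learner sees what it would see if the whole line were positive and had probability $t/m$. Accepting the line costs about $(\ln m)/m$ in the first situation, and rejecting it costs $t/m$ in the second. The difficulty is to make the missed site indistinguishable from the other points of the line, although nearly all the other sites have been seen, while keeping the dimension bounded. We achieve this with a family of finite groups.

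We obtain the following results.

- The overhead of $t$ correct examples is of order $\min\{dt,\sqrt{dtL},dL\}$. Thus the optimal learner spends $d$ degrees of freedom at $t=O(1)$, $d\min\{d,\sqrt L\}$ at $t=d$, and $dL$ from $t=dL$ onwards. The lower bound holds for one class of Littlestone dimension at most $d$.
- On this class, every learner that is optimal on ordinary samples is driven to $dL$ by only $O(d)$ correct examples.
- For a known distribution there is no overhead, even when the knowledge is an arbitrary true statement about the target, chosen after seeing the sample.
- No procedure that uses the enlarged sample for both training and testing can certify an error below the overhead, even when the added examples happen to be harmless.

Section 2 fixes the model and builds the class. Section 3 contains the learnability results, Section 4 deals with testing, and Section 5 lists what remains open.

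## 2. Teachers, rows and columns

Domains are countable, so no questions of measurability arise. Concepts are identified with their supports, $c\div h$ is the symmetric difference, and $[N]=\{1,\dots,N\}$. The *trace* of a concept on some points is its restriction to them. The letters $K$ and $\kappa$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

**Definition 1.** A *problem* for a class $\mathbf C$ is a pair $(P,c)$, where $P$ is a distribution on the domain and $c\in\mathbf C$. The *genuine sample* consists of $m$ independent points drawn from $P$ and labelled by $c$. A *$t$-teacher* knows the problem, sees the genuine sample and adds, possibly at random, at most $t$ examples labelled by $c$. The *enlarged sample* is the union of the two lists in random order. A learner knows $\mathbf C$, $m$ and $t$, and maps the enlarged sample to a boolean function $h$. Its *error* is $P(c\div h)$.

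We use four classical results.

**Fact 1.** *Let $\mathbf C$ have VC dimension at most $d$.*

(a) *(Sauer's lemma, see [5].) On $n$ points, $\mathbf C$ has at most $\sum_{i\le d}\binom ni\le\theta^{-d}e^{\theta n}$ traces, for every $0<\theta\le1$.*

(b) *([5].) The probability that some concept with error greater than $\varepsilon$ is consistent with $n$ independent examples is at most $2\,\Pi(2n)\,2^{-\varepsilon n/2}$, where $\Pi(2n)$ is the largest number of traces on $2n$ points.*

(c) *([12].) In any family $\mathcal F$ of traces on a finite set, at most $d|\mathcal F|$ pairs differ in exactly one point.*

(d) *([5, 8].) If the dimension equals $d\ge2$ and $\delta\le1/100$, then every learner using $m$ independent examples, randomised or not, has on some problem error at least $\kappa\min\{1,(d+\ln(1/\delta))/m\}$ with probability at least $\delta$.*

The next lemma supplies finite groups that locally resemble free products. Much stronger constructions of this kind are due to Januszkiewicz and Świątkowski [13] and to Otto [17], and the former was brought into learning theory in [6]. The idea of preserving the subgroups with fewer generators during an induction comes from these works. The special case that we need has a short proof.

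**Lemma 1.** *For all $N,M\ge2$ there is a finite group $G$, generated by cyclic subgroups $A_1,\dots,A_N$ of order $M$, with the following properties. Let $H_j$ be the subgroup generated by the $A_i$ with $i\ne j$.*

(i) *There is a homomorphism $\sigma_j:G\to A_j$ which is the identity on $A_j$ and trivial on $H_j$. In particular $A_j\cap H_j=\{1\}$.*

(ii) *$G$ acts on the right on the set $\Omega_j=H_j\cup A_j$. Elements of $H_j$ multiply the points of $H_j$ and fix all other points. Elements of $A_j$ multiply the points of $A_j$ and fix all other points.*

**Proof.** Let $F$ be the free product of $N$ cyclic groups $A_i$ of order $M$, and let $F_J$ be generated by the $A_i$ with $i\in J$. By induction on $|J|$ we define a homomorphism $\varphi_J$ from $F$ onto a finite group $G_J$, trivial on $A_i$ for $i\notin J$.

The group $G_\emptyset$ is trivial. For $j\in J$, let $\Omega_{J,j}$ be the union of $G_{J\setminus j}$ and $A_j$ with their identities identified. Let $A_j$ act by right multiplication on $A_j$. For $i\ne j$, let $A_i$ act by right multiplication on $G_{J\setminus j}$ through $\varphi_{J\setminus j}$. In both cases the remaining points are fixed. This defines an action of $F$. Put
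$$\varphi_J(w)=\big(\varphi_{J\setminus j}(w),\ \text{the permutation of }\Omega_{J,j}\text{ induced by }w\big)_{j\in J},$$
and let $G_J$ be the image. We claim that
$$\varphi_J(w)=1\iff\varphi_{J\setminus l}(w)=1\qquad\text{for } l\in J,\ w\in F_{J\setminus l}.\tag{1}$$

The forward implication holds by definition. We prove the converse by induction on $|J|$. Let $\varphi_{J\setminus l}(w)=1$. Both components of $\varphi_J(w)$ with index $l$ are trivial, since $w$ has no letter from $A_l$.

Take $j\in J\setminus l$ and put $I=J\setminus\{j,l\}$. By induction, the subgroup $H=\varphi_{J\setminus j}(F_I)$ is isomorphic to $G_I$, compatibly with the generators. Let $w'\in F_I$ be $w$ with its letters from $A_j$ deleted. Then $\varphi_I(w')=\varphi_I(w)=1$, because this is a component of $\varphi_{J\setminus l}(w)$. Hence $\varphi_{J\setminus j}(w)=\varphi_{J\setminus j}(w')=1$.

The subset $H\cup A_j$ of $\Omega_{J,j}$ is invariant under $F_{J\setminus l}$, and the action on it is a copy of the action on $\Omega_{J\setminus l,j}$. So $w$ fixes it pointwise. On its complement $A_j$ acts trivially, so $w$ acts there as multiplication by $\varphi_{J\setminus j}(w')=1$. This proves (1).

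Let $G=G_{[N]}$. The map $\varphi_{\{j\}}$ factors through $G$ and sends $A_j$ isomorphically onto $G_{\{j\}}$, which gives (i). By (1), $H_j$ is a copy of $G_{[N]\setminus j}$, so the action on $\Omega_{[N],j}$ gives (ii). $\square$

**Definition 2.** For $g\in G$ and $j\in[N]$, let $x_j(g)=(j,gH_j)$. These are the points of the domain, and $j$ is the *index* of $x_j(g)$. A *line of index $j$* is a coset $\ell=gA_j$. The *column* of $\ell$ and the *row concept* of $g$ are
$$c_\ell=\{x_j(g'):g'\in\ell\},\qquad c_g=\{x_j(ga): j\in[N],\ a\in A_j,\ a\neq1\}.$$

**Remark 1.** By Lemma 1(i), $x_j$ is injective on a line of index $j$, so a column has $M$ points. For $l\ne j$, the map $x_l$ is constant on such a line, since $A_j\subseteq H_l$. The row concept $c_g$ is the union of the $N$ columns through $g$, with the points $x_1(g),\dots,x_N(g)$ removed. These removed points are the negative sites of the introduction.

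**Fact 2.** *Two distinct points of equal index belong to the column of at most one line. Two points of different indices belong to $c_g$ for at most one $g$.*

**Proof.** Suppose the columns of two lines of index $j$ share two points. We can write the lines as $gA_j$ and $guA_j$, with $u\in H_j$, in such a way that $ua=a'v$ for some $v\in H_j$ and $a,a'\in A_j\setminus\{1\}$. If $u\ne1$, apply both sides to the point $u^{-1}\in\Omega_j$. The left side gives $a\notin H_j$, and the right side gives $u^{-1}v\in H_j$. Hence $u=1$ and the lines coincide.

Now suppose $c_g$ and $c_{g'}$ share a point of index $j$ and a point of index $l\ne j$. Then $w=g^{-1}g'$ satisfies
$$w=aua'=bvb',$$
where $u\in H_j$, $v\in H_l$, $a,a'\in A_j\setminus\{1\}$ and $b,b'\in A_l\setminus\{1\}$.

Assume $u\ne1$ and apply $w$ to $a^{-1}\in\Omega_j$. The first expression gives $u$. In the second, $b$ fixes $a^{-1}$. Then $v$ moves it to a point $q$ with $\sigma_l(q)=1$, because each letter of $v$ either fixes a point or multiplies it by an element of the kernel of $\sigma_l$. Since $b'$ sends $q$ to $u\in H_j$, we have $q\in H_j$ and $u=qb'$. Thus $\sigma_l(u)=b'$. But $\sigma_l(u)=\sigma_l(w)=bb'$, contradicting $b\neq1$.

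Hence $u=1$ and $w\in A_j$. By symmetry $w\in A_l$, so $w=1$. $\square$

**Definition 3.** Let $\mathbf B$ consist of all columns and row concepts, for all $N,M\ge2$, on the disjoint union of the corresponding domains. For $d\ge3$ put $k=\lfloor d/3\rfloor$, so that $k\geq d/5$. A concept of $\mathbf C_d$ is obtained by choosing a member of $\mathbf B$ on each of $k$ disjoint copies of this domain.

**Fact 3.** *The VC dimension and the Littlestone dimension of $\mathbf C_d$ lie between $2k$ and $3k$.*

**Proof.** Both dimensions are at most the mistake bound of any online learner [15]. Learn $\mathbf B$ online as follows. Predict 0 on new points until two positive ones have appeared. If their indices differ, Fact 2 identifies the target. Otherwise they determine a line $\ell$ of index $j$, and the target is $c_\ell$ or $c_g$ with $g\in\ell$. Predict by $c_\ell$. A further mistake reveals either the point $x_j(g)$ or a positive point of another index, and each of these identifies $g$. So there are at most three mistakes per copy.

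Conversely, two points $x_j(g),x_j(g')$ of a column $c_\ell$ are shattered by $c_\ell$, $c_g$, $c_{g'}$ and a column of another index. $\square$

## 3. Learning from an enlarged sample

### 3.1. Basic results

For $m\ge d\ge1$ and $t\ge0$, put
$$L=\ln(em/d),\qquad \omega=\min\{dt,\ \sqrt{dtL},\ dL\}.$$

**Theorem 1.** (a) *Every class of VC dimension at most $d$ has a deterministic learner which, for every problem, every $t$-teacher and every $0<\delta<1$, has error at most*
$$K\,\frac{d+\omega+\ln(1/\delta)}m$$
*with probability at least $1-\delta$.*

(b) *Let $d\ge3$ and $\delta\le1/100$. For every learner of $\mathbf C_d$, randomised or not, there are a problem and a $t$-teacher for which the error is at least*
$$\kappa\min\Big\{1,\ \frac{d+\omega+\ln(1/\delta)}m\Big\}$$
*with probability at least $\delta$.*

The two parts are proved in the next two subsections.

### 3.2. A learner that limits the teacher's influence

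**Definition 4.** Fix $0<p\le1/64$ and $\lambda\ge1$. A *voter* is a random concept obtained from the enlarged sample as follows.

1. Independently, put each example in a set $T$ with probability $p$, in a set $R$ with probability $p$, and in neither otherwise.
2. For each trace $y$ of $\mathbf C$ on the points of $R$, let $f_y$ be a concept with that trace which makes the fewest mistakes on $T$. Break ties by a fixed well-ordering of $\mathbf C$. Call this number of mistakes $\mathrm{cost}(y)$.
3. Output $f_y$ with probability proportional to $e^{-\lambda\,\mathrm{cost}(y)}$.

The learner $\mathcal A_{p,\lambda}$ labels $x$ with 1 if and only if the voter does so with probability at least $1/2$. It is deterministic and ignores the order of the sample.

Exponential weights on traces are used for stable prediction in [7]. The passage to two independent voters comes from [2], and the accounting with a ghost sample is in the spirit of [11, 18]. The next lemma keeps this accounting free of logarithms.

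**Lemma 2.** *Let $w:\mathbf C\to(0,1]$ take finitely many values. For a finite sequence $U$ of points and a trace $y$ on $U$, let $w_U(y)$ be the largest weight of a concept with that trace, and put $Z(U)=\sum_yw_U(y)$. If $U$ consists of $n$ independent points from $P$ and $U'$ of the first $i$ of them, then $Z(U)\geq Z(U')$ and*
$$\mathbb E\,\frac{Z(U)}{Z(U')}\le\binom{n+2d}{2d}\Big/\binom{i+2d}{2d}.$$

**Proof.** Deleting an entry of $U$ merges the pairs of traces that differ only there. It lowers $Z$ by the sum of the smaller weights of these pairs, hence by at most $Z(U)/2$. Apply Fact 1(c) to each level set of $w_U$ and integrate. This shows that the decreases, summed over all entries, total at most $dZ(U)$.

Consequently, when a uniformly random entry is deleted from any sequence of length $j$, the ratio of the old to the new value of $Z$ has mean at most $1+2d/j$. Delete entries in random order and multiply these bounds for $j=n,\dots,i+1$. $\square$

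**Lemma 3.** *Let $t\le m$ and $u=\lfloor16pt\rfloor$. For every problem and every $t$-teacher, with probability at least $1-\delta$ the output $h$ of $\mathcal A_{p,\lambda}$ satisfies*
$$P(c\div h)\le\frac Km\Big(\frac{d+dL/\lambda}{p}+\lambda u+\ln\frac1\delta\Big).$$

**Proof.** *Step 1: errors on the sample.* Fix the enlarged sample $x_1,\dots,x_n$, where $n\le2m$. Let $q_i$ be the probability that a voter errs on $x_i$, and put $\Delta=d+2dL/\lambda$. We show that
$$\sum_{i\le n}q_i^2\le K\Delta/p.\tag{2}$$

The trace of $c$ has cost 0, so the normalising sum in Definition 4 is at least 1. Hence $\lambda$ times the mean cost is at most the entropy of the chosen trace, which is at most $2dL$ by Fact 1(a). The voter therefore makes at most $2dL/\lambda$ mistakes on $T$ on average.

Fix $I\subseteq[n]$ and let $T'$ be an independent copy of $T$. Condition on $T\cup T'$ and $T\cap T'$. For every fixed $E\subseteq I$, the variable $(3/2)^{|E\cap T'|}2^{-|E\cap T|}$ has conditional mean at most 1. The maximum of this variable over the error sets of all concepts thus has conditional mean at most the number of traces on $I\cap(T\cup T')$. Take logarithms and use Jensen's inequality and Fact 1(a). Since $T'$ is independent of the voter,
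$$p\ln(3/2)\sum_{i\in I}q_i\le 2dL/\lambda+d\ln(1/\theta)+2\theta p|I|\qquad(0<\theta\le1).$$

Let $I$ index the $j$ largest $q_i$, where $v=pj/\Delta\ge1$, and take $\theta=1/v$. The $j$th largest $q_i$ is then at most $3(3+\ln v)/v$. This function is decreasing and square integrable on $[1,\infty)$. Bounding the first $\lceil\Delta/p\rceil$ terms by 1 gives (2).

*Step 2: reduction to two voters.* Write $T^\circ,R^\circ$ for the genuine parts of $T,R$. Call a voter *admissible* if $|T^\circ\cup R^\circ|\le m/4$ and $T\cup R$ contains at most $u$ added examples. By Markov's inequality this has probability at least $3/4$, for every enlarged sample.

Take two voters, independent given the sample. Let $D$ be the set on which both err if both are admissible, and let $D=\emptyset$ otherwise. Wherever $h$ errs, a voter is admissible and errs with probability at least $1/4$. Therefore
$$P(c\div h)\le16\,\mathbb E[P(D)\mid\text{sample}].\tag{3}$$

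*Step 3: removing the teacher.* Number the genuine examples $1,\dots,m$. Let $W$ be the set of genuine indices used by neither voter. If $D\ne\emptyset$, then $|W|\ge m/2$. For each $i\in W$ draw an independent ghost point $x_i'$ from $P$.

For voter $a\in\{1,2\}$, let $U_a$ consist of the points of $R_a^\circ$ and all $x_i,x_i'$ with $i\in W$. Give each concept the weight $e^{-\lambda j}$, where $j$ is its number of mistakes on $T^\circ_a$. With the notation of Lemma 2 for these weights, put
$$\mu_a(y)=\frac{w_{U_a}(y)}{Z(U_a)},\qquad\Lambda_a=\frac{Z(U_a)}{Z(R_a^\circ)}\ge1.$$
Neither quantity depends on the teacher, and neither changes when $x_i$ and $x'_i$ are swapped for some $i\in W$.

Condition on everything except the draws in item 3 of Definition 4. An admissible voter $a$ satisfies
$$\Pr\{\text{its trace on }U_a\text{ is }y\}\le(2e^\lambda)^u\,\Lambda_a\,\mu_a(y).\tag{4}$$
Indeed, its normalising sum is at least $e^{-\lambda u}Z(R_a^\circ)$. At most $2^u$ traces on $R_a$ agree with $y$ on $R_a^\circ$. Each of them whose representative has trace $y$ on $U_a$ has weight at most $w_{U_a}(y)$.

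Let $\alpha$ and $\beta$ count the $i\in W$ with $x'_i\in D$ and with $x_i\in D$, respectively, and put $\Theta=(3/2)^\alpha2^{-\beta}$. If the two traces are held fixed, the average of $\Theta$ over all swaps is at most 1. So (4) gives, with an extra 1 for the inadmissible case,
$$\mathbb E\,\frac{\Theta}{\Lambda_1\Lambda_2}\le1+(2e^\lambda)^{2u}.$$

Given the index sets and the points of $T_a^\circ$, the sequence $U_a$ consists of at most $2m$ independent points. The size of $R_a^\circ$ is binomial with parameters $m,p$. Lemma 2 and the identity
$$\binom mi\Big/\binom{i+2d}{2d}=\binom{m+2d}{i+2d}\Big/\binom{m+2d}{2d}$$
yield
$$\mathbb E\Lambda_a\le p^{-2d}\binom{2m+2d}{2d}\Big/\binom{m+2d}{2d}\le(2/p)^{2d}.$$
Hölder's inequality, applied to $\Theta/(\Lambda_1\Lambda_2)$, $\Lambda_1$ and $\Lambda_2$, now gives $\mathbb E\,\Theta^{1/3}\le e^{K(\lambda u+d/p)}$.

*Step 4: conclusion.* Condition on the genuine and added examples. By (3), the conditional mean of $\alpha$ is at least $mP(c\div h)/32$. By (2), that of $\beta$ is at most $K\Delta/p$. Jensen's inequality gives
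$$\mathbb E\,e^{\kappa mP(c\div h)}\le e^{K(\lambda u+\Delta/p)},$$
and Markov's inequality finishes the proof. $\square$

**Proof of Theorem 1(a).** If $t\ge dL$, then $\omega=dL$. Output any concept consistent with the enlarged sample. It is consistent with the genuine one, so Fact 1(a,b) applies, as observed in [14].

Otherwise $t<dL\le m$. Lemma 3 with $p=1/(64(t+1))$ and $\lambda=L$ has $u=0$ and spends $O(d+dt)$ degrees of freedom. For $t\ge1$, Lemma 3 with $p=1/64$ and $\lambda=\sqrt{dL/t}$ spends $O(d+\sqrt{dtL})$. Use the better choice. $\square$

### 3.3. A teacher who cannot be detected

**Lemma 4.** *There is an absolute constant $K_1$ with the following property. Let $d\ge3$, $m\ge K_1d$, $1\le t\le m$ and $n=m+t$. Let $s\in[k]$ and the real number $r>0$ satisfy $100sr\le t$ and $kr\le n/2$. Then we can define, on one probability space, two random problems $(Q,c')$ and $(P,c)$ for $\mathbf C_d$, a random $t$-teacher for $(P,c)$, and a sequence $Y$ of $n$ examples, such that:*

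(i) *given $(Q,c')$, the sequence $Y$ consists of independent examples of that problem;*

(ii) *with probability at least $0.98$, $Y$ coincides with an enlarged sample produced by the teacher for $(P,c)$;*

(iii) *every $h$ computed from $Y$ and independent randomness satisfies*
$$\Pr\Big\{Q(c'\div h)<\frac{kr}{20n}\ \text{ and }\ P(c\div h)<\frac{sL}{20n}\Big\}\le0.15.$$

**Proof.** Put $L'=\ln(n/k)\ge L$. Use the group of Lemma 1 with
$$N=1+\Big\lceil\frac{4n}{kL'}\Big\rceil,\qquad M=100nt,$$
and put $a=(1/k-r/n)/(N-1)$. Then $L/(10n)\le a\le L'/(4n)$.

*The experiment.* Choose, independently and uniformly, $g_1,\dots,g_k\in G$, indices $j_1^0,\dots,j^0_k\in[N]$ and an $s$-element set $B\subseteq[k]$. Draw $n$ independent *symbols*. For each $i\in[k]$, the symbol $(i,*)$ has probability $r/n$, and each symbol $(i,l)$ with $l\in[N]\setminus\{j^0_i\}$ has probability $a$.

Call $l\in[N]$ *absent* in copy $i$ if $(i,l)$ was not drawn. For $i\in B$, choose $j_i$ uniformly among the absent indices. For $i\notin B$, put $j_i=j_i^0$. Let $\ell_i=g_iA_{j_i}$ and $\xi_i=x_{j_i}(g_i)$.

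To obtain $Y$, turn each symbol into an example in copy $i$. The symbol $(i,l)$ becomes the point $x_l(g_i)$ with label 0. The symbol $(i,*)$ becomes a uniformly random point of the column $c_{\ell_i}$ with label 1.

*Proof of (i).* Given the symbols, the $j_i^0$ are independent and uniform on the absent indices, because all these choices have the same likelihood. Hence replacing $j^0$ by $j$ preserves the joint law with the symbols, whatever $B$ is.

By Remark 1, $x_l(g_i)$ depends only on $\ell_i$ when $l\ne j_i$. So, given $B$, $g$ and $j$, the sequence $Y$ is an independent sample from a distribution $Q$ depending only on $\ell=(\ell_1,\dots,\ell_k)$. It is labelled by the concept $c'$ which equals $c_{\ell_i}$ in copy $i$. This proves (i). It also shows that
$$\text{given }(\ell,Y),\ B\text{ is uniform and the }\xi_i\text{ are independent of it and uniform on }c_{\ell_i}.\tag{5}$$

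*Proof of (ii).* Condition on $B$, $g$ and $j^0$. Call the symbols $(i,*)$ with $i\in B$ *special*, and the others *ordinary*. Let $P$ be the law of the point produced by an ordinary symbol. Let $c$ equal $c_{g_i}$ in the copies $i\in B$ and $c_{\ell_i}$ in the others. Both are determined by the conditioning, and all ordinary examples are labelled by $c$.

The number of special symbols has mean $sr$, so it exceeds $t$ with probability at most $0.01$. If it does not, the genuine sample can serve as $m$ of the ordinary examples. The teacher draws the number of special symbols, then the missing ordinary examples, then the $j_i$, and finally the special examples. This reproduces $Y$ after shuffling.

A special example is correctly labelled by $c$ unless its point is $\xi_i$. The probability that this ever happens is at most $sr/M\le0.01$. In either exceptional case the teacher adds $t$ independent examples instead.

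*Proof of (iii).* Fix $i\in B$ and let $V$ count the absent indices other than $j_i^0$. For $K_1$ large enough,
$$\mathbb EV=(N-1)(1-a)^n\ge(N-1)e^{-2an}\ge\frac{4\sqrt{n/k}}{\ln(n/k)}\ge600.$$
Absences are pairwise negatively correlated, so $\operatorname{Var}V\le\mathbb EV$. By Chebyshev's inequality,
$$\Pr\{j_i=j_i^0\}=\mathbb E\frac1{1+V}\le\frac6{\mathbb EV}\le0.01.$$

Let $\eta_i$ be the fraction of $c_{\ell_i}$ on which $h=0$, and let $\eta$ be the average of the $\eta_i$ over $[k]$. Since $Q(c'\div h)\ge k\eta r/n$, the first inequality in (iii) implies $\eta<1/20$.

Let $\gamma$ be the fraction of $i\in B$ for which $h(\xi_i)=0$ or $j_i=j_i^0$. By (5), $\mathbb E[\gamma\,\mathbf 1_{\eta<1/20}]\le0.06$. For every other $i\in B$ we have $h(\xi_i)=1$, $c(\xi_i)=0$ and $P(\xi_i)\ge a$. Thus $P(c\div h)\ge(1-\gamma)sa$, and the second inequality in (iii) implies $\gamma>1/2$. Markov's inequality gives (iii). $\square$

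**Proof of Theorem 1(b).** Facts 1(d) and 3 account for the terms $d$ and $\ln(1/\delta)$. It remains to obtain $\omega/m$. We may assume $t\ge1$ and $m\ge K_1d$, since otherwise $\omega=O(d)$. A teacher need not exhaust her budget, so we may also assume $t\le kL$. This changes $\omega$ by at most a constant factor.

Take
$$s=\big\lceil\sqrt{kt/L}\,\big\rceil,\qquad r=\frac t{100s}.$$
Then $s\le k$ and $kr\le kL/100\le n/2$, so Lemma 4 applies. Moreover,
$$sL\ge\sqrt{ktL},\qquad kr\ge\tfrac1{200}\min\{kt,\sqrt{ktL}\}.$$
Both thresholds in Lemma 4(iii) are therefore at least $\kappa\omega/m$.

The sample in (i) is produced by a legitimate $t$-teacher, who adds independent examples. By (ii) and (iii), the probabilities of reaching the threshold in the two situations sum to at least $0.83$. One of them exceeds $0.4$, and averaging fixes a problem and a teacher. $\square$

The same lemma shows that optimality on ordinary samples has a price. In [14] a loss of this kind was shown for particular learners.

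**Corollary 1.** *Let $d\geq3$, $A\ge1$, $m\ge KAd$ and $10^4A\le t\le m$. Suppose that, from $n=m+t$ independent examples, a learner of $\mathbf C_d$ has error below $Ad/n$ with probability at least $3/4$ on every problem. Then on some problem a $t$-teacher forces error at least*
$$\kappa\min\{t/A,\ d\}\,L/m$$
*with probability at least $1/2$.*

**Proof.** Apply Lemma 4 with $r=100A$ and $s=\min\{k,\lfloor t/(10^4A)\rfloor\}$. Since $kr/20\ge Ad$, the second threshold is reached with probability at least $1-0.25-0.15-0.02$. $\square$

**Remark 2.** For $A\le L$, Lemma 3 with $p=1/64$ and $\lambda=L/A$ spends $O(Ad)$ degrees of freedom on ordinary samples and $O(Ad+tL/A)$ against a teacher. So the price $L/A$ per added example is of the right order.

For small budgets the groups can be replaced by a neural network with three units.

**Fact 4.** *If $t\le k$, Lemma 4 also holds for unions of two half-spaces in $\mathbb R^{4k}$, a class of VC dimension $O(k)$. Hence so does the lower bound $\kappa\omega/m$.*

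**Proof.** Map the point $(u,v)$ of an integer grid to $(u,\dots,u^{2k},v,\dots,v^{2k})$. A union of at most $k$ vertical lines is cut out by a half-space $\prod_i(u-u_i)^2\le0$, and likewise for horizontal lines. Use a grid with one vertical line of $M$ points for each pair $(i,l)\in[k]\times[N]$.

Keep the symbols, $B$, $j^0$ and $j$ of Lemma 4. Turn $(i,l)$ into a uniform point of line $(i,l)$ with label 0, and $(i,*)$ into a uniform point of line $(i,j_i)$ with label 1. Let $c'$ be the union of the lines $(i,j_i)$. Part (i) follows as before.

Let $v_1,v_2,\dots$ be the independent uniform heights used for the successive special symbols. Let $c$ be the union of the vertical lines $(i,j_i^0)$ with $i\notin B$ and the horizontal lines at heights $v_1,\dots,v_t$. The teacher succeeds unless there are more than $t$ special symbols or an ordinary point has one of these heights. Each event has probability at most $0.01$, which gives (ii).

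For (iii), let $\eta_i$ refer to line $(i,j_i)$, and let $\gamma$ be the average over $i\in B$ of $\eta_i+\mathbf 1_{j_i=j_i^0}+t/M$. Again $P(c\div h)\ge(1-\gamma)sa$, and now $\mathbb E[\gamma\,\mathbf 1_{\eta<1/20}]\le0.07$. $\square$

### 3.4. Regaining the degrees of freedom under a known distribution

Any true information about the target narrows the consistent concepts down to a set $V$ containing $c$. Added examples are a special case. The following theorem allows $V$ to depend on the sample in an arbitrary way.

**Theorem 2.** *Let $\mathbf C$ have VC dimension at most $d$, and let $P$ and $m$ be given. One can select a member $h(V)$ from every non-empty $V\subseteq\mathbf C$ so that the following holds for all $c\in\mathbf C$ and $0<\delta<1$. With probability at least $1-\delta$ over the genuine sample,*
$$P(c\div h(V))\le K\,\frac{d+\ln(1/\delta)}m$$
*simultaneously for all sets $V$ of consistent concepts that contain $c$.*

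The proof assigns to each concept random regions that play the part of the sentry points of [3]. They need not exclude all rivals of the concept. It is enough that, of any two concepts, one is guarded against the other.

**Definition 5.** For $r\in\{1/2,1/4,\dots\}$, let $S$ consist of $d/r$ independent points from $P$. Let $h_{S,c}$ be the output of the learner of Theorem 1(a), with $t=0$, on $S$ labelled by $c$. There is an absolute constant $K_2\ge1$ such that
$$\Pr\{P(c\div h_{S,c})>K_2r\}\le4^{-d-1}.$$
The *sentry region* $E_r(c,S)$ is $c\div h_{S,c}$ if this set has probability at most $K_2r$, and is empty otherwise. For $r=1$ it is the whole domain.

If $r/2<P(c\div c')\le r$, we say that $c$ is *guarded against* $c'$ when
$$\Pr_S\big\{P\big((c\div c')\cap E_r(c,S)\big)>r/4\big\}\ge4^{-d-1}.$$

**Lemma 5.** (a) *Of any two concepts at positive distance, at least one is guarded against the other.*

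(b) *For each $c$, with probability at least $1-\delta$, every consistent concept against which $c$ is guarded has error at most $K(d+\ln(1/\delta))/m$.*

**Proof.** (a) The case $r=1$ is immediate. For $r\le1/2$, the sample $S$ avoids $c\div c'$ with probability at least $(1-r)^{d/r}\ge4^{-d}$. So, with probability at least $4^{-d}/2$, we have $h_{S,c}=h_{S,c'}$ and both errors are at most $K_2r$. On this event the two sentry regions cover $c\div c'$, and one of them contains at least half of its mass. For one of the two concepts this happens with probability at least $4^{-d-1}$.

(b) Call a region $E$ with $P(E)\le K_2r$ *breached* if some consistent $c'$ has $P((c\div c')\cap E)>r/4$. Fix such an $E$. We may assume $P(E)>r/4$, and we put $\varepsilon=r/(4P(E))\geq 1/(4K_2)$.

By Chernoff's bound, the number $n$ of genuine points in $E$ is at least $mP(E)/2$, except with probability $e^{-rm/32}$. In that case $\varepsilon n\ge rm/8$. Apply Fact 1(b) to $P$ conditioned on $E$, and Fact 1(a) with $\theta=\varepsilon/16$. The conditional probability of a breach is at most $2(16/\varepsilon)^de^{-\varepsilon n/5}$. Altogether,
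$$\Pr\{E\text{ is breached}\}\le3(64K_2)^de^{-rm/40}.$$

Suppose $c$ is guarded against a consistent concept at distance in $(r/2,r]$. Then $E_r(c,S)$ is breached with probability at least $4^{-d-1}$ over an independent $S$. By Fubini's theorem and Markov's inequality, the genuine sample has this property with probability at most $12(256K_2)^de^{-rm/40}$. Sum over all dyadic $r\ge K(d+\ln(1/\delta))/m$. $\square$

**Proof of Theorem 2.** We select as in Birgé's test-based estimators [4]. For $f\in V$, let $\rho(f)$ be the supremum of $P(f\div f')$ over the $f'\in V$ against which $f$ is guarded, with $\rho(f)=0$ if there are none. Choose $h=h(V)$ with $\rho(h)\le\inf_V\rho+1/m$. If $c\in V$, Lemma 5(a) gives
$$P(c\div h)\le\max\{\rho(c),\rho(h)\}\le\rho(c)+1/m.$$
On the event of Lemma 5(b), $\rho(c)$ has the required bound for all sets $V$ of consistent concepts at once. $\square$

## 4. What can a test certify?

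On an ordinary sample one can train on one half, test on the other, and certify an error of order $d/m$ at constant confidence. A reader of [3], where testing is found to be the cheaper phase, might hope that such a test would reveal whether the teacher has done harm. It cannot, if the teacher has seen the whole file before it is split.

**Theorem 3.** *Let $d\ge3$, $m\ge K_1d$ and $t\ge1$. Suppose a procedure maps the enlarged sample to a hypothesis $h$ and a number $\hat\varepsilon$, with*
$$\Pr\{P(c\div h)>\hat\varepsilon\}\le0.1$$
*for every problem for $\mathbf C_d$ and every $t$-teacher. Then there is a problem on which $\hat\varepsilon\ge\kappa\omega/m$ with probability at least $1/2$, although the teacher adds nothing but independent examples.*

**Proof.** Use Lemma 4 with the parameters of the proof of Theorem 1(b). If $\hat\varepsilon$ is below both thresholds, then either the event in (iii) occurs, or one of the two errors exceeds $\hat\varepsilon$. By (i) and (ii) the total probability is at most $0.15+0.1+0.12<1/2$. Average over $(Q,c')$. $\square$

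**Remark 3.** The teacher in Lemma 4 does not know how the file will be split. Splitting it at random afterwards therefore does not restore the validity of a hold-out test.

## 5. Conclusions

For a learner who does not know the distribution, the correctness of additional examples does not make them harmless. Their worst-case cost is $\min\{dt,\sqrt{dtL},dL\}$ degrees of freedom, and a vanishing fraction of the sample is enough to cancel the whole advantage of optimal learning over consistent learning. The cost comes from uncertainty about where the probability lies: once the distribution is known, true knowledge of any kind can be absorbed at the optimal rate.

Three questions remain. Our lower bound requires $d\ge3$, and we have not determined the dependence on $t$ in smaller dimension. For neural networks we have proved the lower bound only when $t$ is at most a constant fraction of the dimension, and their geometry may make larger budgets cheaper than they are for $\mathbf C_d$. Finally, we make no claim of computational efficiency for the learners of Theorems 1 and 2.
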